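# Failure Sets of Strong Fenchel Duality for Finite-Dimensional DC Optimization Problems with Smooth Concave Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Li, and Yang attached two Fenchel duals, $(D^C)$ and $(D^F)$, to the DC problem $\inf_{x\in X}\{f_1(x)-f_2(x)+g_1(Ax)-g_2(Ax)\}$ and characterized when strong duality survives every linear perturbation. We determine the sets of perturbations on which it can fail. Suppose that $X=\mathbb R^n$, that $A$ maps into a metrizable locally convex space, that $f_1,g_1$ are lower semicontinuous, and that $f_2,g_2$ are real-valued, continuous, and Gâteaux differentiable. Then the failure sets for $(D^C)$ are exactly the unions of a $G_\delta$ set and an analytic set covered by countably many DC hypersurfaces. For $n\ge2$ they need not be Borel. If all perturbed primal values are finite, the failure set for $(D^F)$ is a $G_\delta$ superset of that for $(D^C)$ and is otherwise arbitrary. We also characterize, up to adjoining zero coordinates, the pairs of sets compared in the closure condition $(CC)$. Two published theorems relating the duals turn out to fail whenever the range of $A$ is not dense.

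**Key words.** strong Fenchel duality, DC programming, DC hypersurface, analytic set, lexicographic separation

**AMS subject classifications.** 90C26, 90C46, 26B25, 54H05

## 1. Introduction

Let $X=\mathbb R^n$, let $Y$ be a real metrizable locally convex space, and let $A\colon X\to Y$ be linear. For proper lower semicontinuous (lsc) convex functions $f_1,f_2$ on $X$ and $g_1,g_2$ on $Y$, and for $p\in\mathbb R^n$, consider the DC (difference of convex functions) problem

$$(P_p)\qquad \inf_{x\in X}\{f_1(x)-f_2(x)+g_1(Ax)-g_2(Ax)-\langle p,x\rangle\}.$$

Put $H^*:=\operatorname{dom}f_2^*\times\operatorname{dom}g_2^*$ and

$$L_p(u^*,v^*,y^*):=-f_1^*(p+u^*-A^*y^*)+f_2^*(u^*)-g_1^*(y^*+v^*)+g_2^*(v^*).$$

Fang, Li, and Yang [6] studied the two dual problems

$$(D^C_p)\quad\inf_{(u^*,v^*)\in H^*}\ \sup_{y^*\in Y^*}L_p,\qquad\qquad (D^F_p)\quad\sup_{y^*\in Y^*}\ \inf_{(u^*,v^*)\in H^*}L_p.$$

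Write $v(\cdot)$ for the optimal value. The *strong $F$-duality* holds at $p$ if $v(D_p^F)=v(P_p)$ and the supremum in $(D_p^F)$ is attained. The *strong $C$-duality* holds at $p$ if $v(D_p^C)=v(P_p)$ and every inner supremum equal to $v(D_p^C)$ is attained. A duality is *stable* if it holds at every $p$.

For convex problems, stable strong duality is equivalent to the closedness of a sum of epigraphs [1], [3]; see [11] for extensions. Closedness conditions were applied to DC programs in [4]. In [6], the strong $C$-duality and its stable version are characterized by the conditions $(FRC)$ and $(CC)$, and Fajardo and Vidal [5] give analogous characterizations for evenly convex conjugation. These DC conditions involve an intersection over the whole domain of a conjugate function. It is natural to ask whether they can be reduced to conditions as simple as the convex ones, and how much duality must remain when stability is lost.

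We answer these questions by describing the *failure sets*

$$B_C:=\{p:\text{the strong $C$-duality fails at }p\},\qquad B_F:=\{p:\text{the strong $F$-duality fails at }p\}.$$

Our main result, Theorem 4.3, concerns real-valued, continuous, Gâteaux differentiable $f_2$ and $g_2$. It states that the possible sets $B_C$ are exactly

$$G\cup Z,\quad\text{with $G$ a $G_\delta$ set and $Z$ an analytic set covered by countably many DC hypersurfaces.}\tag{1.1}$$

When all the values $v(P_p)$ are finite, the only further restriction on the pair $(B_C,B_F)$ is that $B_F$ be a $G_\delta$ set containing $B_C$. Every such pair is realized with $Y=\mathbb R^{n+2}$, $f_1=f_2=0$, and $g_2=\frac12|\cdot|^2$. Consequently, already for $n=2$, no regularity condition that defines a Borel set of perturbations can characterize the strong $C$-duality. The examples also show that Theorems 3.8 and 4.5 of [6] need an additional hypothesis (Remark 4.2).

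Our second result, Theorem 5.3, describes the pairs of sets compared in $(CC)$ for arbitrary lsc data, up to adjoining zero coordinates. It implies that $(CC)$, unlike its convex counterpart, is not a closedness condition.

We know of no earlier description of these sets. The form of (1.1) resembles Zahorski's description of nondifferentiability sets [14]. The closest tools are the results of Zajíček [15] and Pavlica [12] on singularities of convex functions. Zajíček's theorem gives the necessity of (1.1). For sufficiency, prescribing the singular set of a convex function is not enough for our argument: we need jumps that are not filled in by nearby gradients. These are constructed in Proposition 4.2.

Section 2 collects the tools. Section 3 proves the restrictions on the failure sets, and section 4 shows that there are no others. Section 5 treats $(CC)$.

## 2. Notation and preliminaries

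We follow [16] for convex analysis and use the convention $(+\infty)-(+\infty)=+\infty$. The Euclidean norm is $|\cdot|$.

We call $(f_1,f_2,g_1,g_2;A)$ a *closed family on $\mathbb R^n$* if the spaces and functions are as in section 1 and

$$\operatorname{dom}f_1\subseteq\operatorname{dom}f_2,\qquad\operatorname{dom}g_1\subseteq\operatorname{dom}g_2,\qquad A(\operatorname{dom}f_1)\cap\operatorname{dom}g_1\neq\emptyset.$$

The family is *smooth* if, in addition, $f_2$ and $g_2$ are real-valued, continuous, and Gâteaux differentiable. Set

$$f:=f_1-f_2,\quad g:=g_1-g_2,\quad h_i:=f_i+g_i\circ A,\quad h:=h_1-h_2,\quad\psi:=h^*.$$

Thus $v(P_p)=-\psi(p)$. The solution set of $(P_p)$ is denoted by $S(p)$. With $\hat A(y^*,r):=(A^*y^*,r)$, define

$$E_i:=\operatorname{epi}f_i^*+\hat A(\operatorname{epi}g_i^*)\quad(i=1,2),\qquad E:=\operatorname{epi}f^*+\hat A(\operatorname{epi}g^*).$$

These sets are *upward closed*, meaning that they are stable under increasing the last coordinate. Writing $C\ominus D:=\{z:z+D\subseteq C\}$, we can express the characteristic sets of [6] as

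$$K_C=E_1\ominus E_2,\qquad K_F=\operatorname{epi}h_1^*\ominus E_2.$$

For a closed family, $(CC)$ is the equality $K_C=K_F$.

**Lemma 2.1.** *For a closed family the following statements hold.*

(i) *The sets $E_1,E_2,E$ are convex and $\sigma$-compact, and $\operatorname{cl}E_i=\operatorname{epi}h_i^*$. If the family is smooth, then $E_2=\operatorname{epi}h_2^*$.*

(ii) *$K_F=\operatorname{epi}\psi$, and $-v(D_p^C)=\inf\{r:(p,r)\in K_C\}$.*

(iii) *$B_C\subseteq B_F$, and*

$$B_C=\{p\in\operatorname{dom}\psi:(p,\psi(p))\notin K_C\},\qquad B_F=\{p\in\operatorname{dom}\psi:(p,\psi(p))\notin E\}.$$

*Proof.* The space $Y^*$ is the union of the polars of countably many neighborhoods of $0$, so it is weak\* $\sigma$-compact. Epigraphs of conjugates are weak\* closed, and $\hat A$ is weak\* continuous. This gives $\sigma$-compactness. The remaining assertions of (i) are the standard formulas for the conjugate of $f_i+g_i\circ A$ under lower semicontinuity [1] and under continuity [16, Theorem 2.8.3].

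The equality $K_F=\operatorname{epi}\psi$ is the formula for the conjugate of a difference [6, (3.18)]. The same formula [6, Lemma 2.3] gives

$$\inf_{(u^*,v^*)\in H^*}L_p(u^*,v^*,y^*)=-f^*(p-A^*y^*)-g^*(y^*).\tag{2.1}$$

From the definition of $K_C$,

$$(p,r)\in K_C\iff\text{for each }(u^*,v^*)\in H^*\text{ there is }y^*\text{ with }L_p(u^*,v^*,y^*)\ge-r.\tag{2.2}$$

This proves (ii). Since $K_C\subseteq K_F$, we also have $v(D_p^F)\le v(D_p^C)\le v(P_p)$.

If $v(P_p)=-\infty$, both strong dualities hold, because a supremum equal to $-\infty$ is attained at every point. If $v(P_p)$ is finite, the strong $C$-duality is equivalent to the right-hand side of (2.2) with $r=\psi(p)$. The strong $F$-duality is equivalent to the same statement with $y^*$ independent of $(u^*,v^*)$. Together with (2.1), this proves (iii). ∎

A *DC hypersurface* in $\mathbb R^n$ is a set

$$\{p:\langle p,\nu\rangle=a(\pi p)-b(\pi p)\},\tag{2.3}$$

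where $|\nu|=1$, $\pi$ is the orthogonal projection onto $\nu^\perp$, and $a,b\colon\nu^\perp\to\mathbb R$ are convex. For $n=1$ it is a point. We call a set *DC-small* if countably many DC hypersurfaces cover it. In such a cover, $a$ and $b$ may be taken Lipschitz, since a real convex function agrees on each ball with a Lipschitz convex function.

**Lemma 2.2** (Zajíček [15]). *The set of points at which a real convex function on an open convex subset of $\mathbb R^n$ is not differentiable is DC-small.*

An *analytic* set is a Borel image of a Borel subset of a Polish space, and a *coanalytic* set is the complement of an analytic set. We use the following facts [9, section 14 and Theorems 28.5 and 36.14].

- **(D1)** Every nonempty analytic set is a continuous image of the irrationals. Hence, for any $a<b$, every analytic subset of $\mathbb R^n$ is the projection of a $G_\delta$ subset of $\mathbb R^n\times[a,b]$.
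- **(D2)** Every uncountable Polish space contains a non-Borel analytic set. A set that is both analytic and coanalytic is Borel.
- **(D3)** (Novikov) A Borel set covered by coanalytic sets $T_1,\dots,T_l$ can be partitioned into Borel sets $T_i'\subseteq T_i$.
- **(D4)** (Kondô) A coanalytic subset of a product of Polish spaces contains a coanalytic graph of a function with the same first projection.

## 3. The structure of the failure sets

For smooth families, the strong $C$-duality can be tested at the primal solutions. Let $V:=\operatorname{int}\operatorname{dom}\psi$. Since $h_2$ is convex and differentiable, it is of class $C^1$. Thus

$$z(p,x):=(p,\psi(p))+\big(\nabla h_2(x),\ \langle\nabla h_2(x),x\rangle-h_2(x)\big)\tag{3.1}$$

is continuous on $V\times\mathbb R^n$.

**Lemma 3.1.** *Let the family be smooth and let $p\in V$. Then $\emptyset\ne S(p)\subseteq\partial\psi(p)$. Moreover, $p\in B_C$ if and only if $z(p,x)\notin E_1$ for some $x\in S(p)$.*

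*Proof.* Since $\psi$ is bounded near $p$, the lsc function $h-\langle p,\cdot\rangle$ is coercive and attains its minimum. Each minimizer $x$ satisfies $h(x)+\psi(p)=\langle p,x\rangle$ and therefore belongs to $\partial\psi(p)$.

The second summand in (3.1) lies in $E_2=\operatorname{epi}h_2^*$. Hence $z(p,x)\notin E_1$ implies $p\in B_C$ by Lemma 2.1(iii).

Conversely, let $p\in B_C$. As $E_1$ is upward closed, there is $w\in\operatorname{dom}h_2^*$ such that

$$\bar z:=(p+w,\psi(p)+h_2^*(w))\notin E_1.$$

The inclusion $\operatorname{epi}\psi+E_2\subseteq\operatorname{epi}h_1^*$ gives $\bar z\in\operatorname{epi}h_1^*$ and $p+w\in\operatorname{int}\operatorname{dom}h_1^*$. The convex set $E_1$ contains the interior of its closure $\operatorname{epi}h_1^*$. It follows that $h_1^*(p+w)=\psi(p)+h_2^*(w)$.

Take $x\in\partial h_1^*(p+w)$. Young's equality for $h_1$ becomes

$$[h(x)+\psi(p)-\langle p,x\rangle]+[h_2(x)+h_2^*(w)-\langle w,x\rangle]=0.$$

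Both brackets are nonnegative, so both vanish. Thus $x\in S(p)$, $w=\nabla h_2(x)$, and $\bar z=z(p,x)$. ∎

**Theorem 3.2.** *For a smooth family, $B_C$ is the union of a $G_\delta$ set and a DC-small analytic set. If $v(P_p)$ is finite for every $p$, then $B_F$ is a $G_\delta$ set.*

*Proof.* The last assertion follows from Lemma 2.1, since $\psi$ is then continuous and $E$ is an $F_\sigma$ set. The set $B_C$ is analytic, being the projection of the Borel set

$$\{(p,e):p\in\operatorname{dom}\psi,\ e\in E_2,\ (p,\psi(p))+e\notin E_1\}.$$

The graph of $S$ over $V$ is closed in $V\times\mathbb R^n$, as it is defined by $h(x)+\psi(p)\le\langle p,x\rangle$. Hence

$$W:=\{p\in V:z(p,x)\in E_1\text{ for some }x\in S(p)\}$$

is $\sigma$-compact. The set $G:=V\setminus W$ is a $G_\delta$ set, and $G\subseteq B_C$ by Lemma 3.1.

It remains to show that the analytic set $Z:=B_C\setminus G$ is DC-small. If $p\in Z\cap V$, then $z(p,x)\in E_1$ holds for one point $x\in S(p)$ and fails for another. So $\psi$ is not differentiable at $p$. If $p\in Z\setminus V$, then $p$ is a boundary point of the convex set $\operatorname{cl}\operatorname{dom}\psi$, and the distance function to this set is not differentiable at $p$. Lemma 2.2 applies in both cases. ∎

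**Corollary 3.3.** *For a smooth family, every open ball contains an open ball $Q$ such that $B_C\cap Q$ is either residual in $Q$ or DC-small.*

*Proof.* Either $G$ is dense in the given ball or it misses a smaller ball. ∎

## 4. Prescribed failure sets and strong dualities

We first show that every DC-small analytic set is the image of a $G_\delta$ set under the gradient of a convex function.

The following lemma supplies a convex function with a unit jump across one hypersurface and no other singularity. Convex functions with a prescribed singular set are constructed in [12], but we also need control of the jump. The argument for differentiability of a convex envelope is a standard one; compare [7].

**Lemma 4.1.** *Let $M$ be the hypersurface (2.3), with $a,b$ Lipschitz. Put $\eta(p):=a(\pi p)-b(\pi p)$ and $M^\pm:=\{p:\pm(\langle p,\nu\rangle-\eta(p))>0\}$. There are a convex function $\varphi\colon\mathbb R^n\to\mathbb R$ and a constant $L>0$ such that*

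(i) *$\varphi$ is differentiable outside $M$, and $\operatorname{diam}\partial\varphi(p)\le L$ for all $p$;*

(ii) *the set $\{\langle x,\nu\rangle-2\eta(p):x\in\partial\varphi(p)\}$ equals $[0,1]$ for $p\in M$, lies in $[1,+\infty)$ for $p\in M^+$, and lies in $(-\infty,0]$ for $p\in M^-$.*

*Proof.* Let $d$ be the distance to $M$, and put

$$\varphi_0(p):=|p|^2+\max\{\langle p,\nu\rangle+b(\pi p),\ a(\pi p)\}.$$

By a partition of unity, choose a $C^1$ function $\theta$ on $\mathbb R^n\setminus M$ with $\varphi_0<\theta<\varphi_0+d^2$. Extend it continuously by setting $\theta=\varphi_0$ on $M$. Let $\varphi$ be the convex envelope of $\theta$.

We have $\varphi_0\le\varphi\le\varphi_0+d^2$. At points of $M$, the functions $\varphi$ and $\varphi_0$ therefore have the same directional derivatives and the same subdifferential. This proves the diameter bound and (ii) on $M$. The rest of (ii) follows from convexity along lines parallel to $\nu$, on which $\eta$ is constant.

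Let $p\notin M$. Since $\theta$ is continuous and grows superlinearly, there is a finite convex combination $p=\sum_i\alpha_ip_i$, with $\alpha_i>0$, such that $\varphi(p)=\sum_i\alpha_i\theta(p_i)$ [8, section X.1.5]. If all the $p_i$ belonged to $M$, then

$$\varphi(p)=\sum_i\alpha_i\varphi_0(p_i)\ge\varphi_0(p)+\sum_i\alpha_i|p_i-p|^2\ge\varphi_0(p)+d(p)^2>\theta(p),$$

which is impossible. So some $p_i$ lies outside $M$. Every $x\in\partial\varphi(p)$ is the slope of an affine minorant of $\theta$ that is exact at this $p_i$. Hence $x=\nabla\theta(p_i)$, and $\partial\varphi(p)$ is a singleton. ∎

If $\psi\colon\mathbb R^n\to\mathbb R$ is strongly convex, then $T:=\nabla\psi^*$ is a continuous map of $\mathbb R^n$ onto itself, with convex fibers $T^{-1}(p)=\partial\psi(p)$.

**Proposition 4.2.** *Let $Z\subseteq\mathbb R^n$ be analytic and DC-small. There are a strongly convex function $\psi\colon\mathbb R^n\to\mathbb R$ and a $G_\delta$ set $N\subseteq\mathbb R^n$ such that $\nabla\psi^*(N)=Z$.*

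*Proof.* Cover $Z$ by $M:=\bigcup_{j\ge1}M_j$, where each $M_j$ is as in Lemma 4.1, with associated $\nu_j,\eta_j,\varphi_j,L_j$. Choose $c_j>0$ decreasing so rapidly that

$$c_j\max_{|p|\le j}|\varphi_j(p)|\le2^{-j}\qquad\text{and}\qquad\sum_{l>j}c_lL_l<c_j.$$

Define

$$\psi:=\tfrac12|\cdot|^2+\sum_jc_j\varphi_j,\qquad T:=\nabla\psi^*,\qquad O:=\operatorname{int}T^{-1}(M).$$

*Step 1. For every $p\in M$, the fiber $T^{-1}(p)$ has more than one point and meets $O$.*

Let $j$ be the least index with $p\in M_j$. Write $\nu:=\nu_j$ and $\chi:=\psi-c_j\varphi_j$. The function $\chi$ is convex, so $\langle\partial\chi(p),\nu\rangle$ is a compact interval $[s,t]$. Symmetric second difference quotients of convex functions are nonnegative and monotone in the step length, so we may pass to the limit term by term. Since $\varphi_l$ is differentiable at $p$ for $l<j$, we obtain

$$t-s=\sum_{l>j}c_l\big(\varphi_l'(p;\nu)+\varphi_l'(p;-\nu)\big)\le\sum_{l>j}c_lL_l<c_j.$$

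By the sum rule, $\langle\partial\psi(p),\nu\rangle=2c_j\eta_j(p)+[s,t+c_j]$. Thus $\partial\psi(p)$ is not a singleton, and it contains a point $x$ with

$$t<\langle x,\nu\rangle-2c_j\eta_j(p)<s+c_j.\tag{4.1}$$

Suppose that $x_k\to x$ and $p_k:=Tx_k\in M_j^+$. Then $p_k\to p$, and $x_k\in y_k+c_j\partial\varphi_j(p_k)$ for some $y_k\in\partial\chi(p_k)$. The sequence $(y_k)$ is bounded and its cluster points lie in $\partial\chi(p)$. Lemma 4.1(ii) therefore gives

$$\langle x,\nu\rangle-2c_j\eta_j(p)\ge s+c_j,$$

contrary to (4.1). In the same way, $p_k\in M_j^-$ would give $\langle x,\nu\rangle-2c_j\eta_j(p)\le t$. Hence $T$ maps a neighborhood of $x$ into $M_j$, and $x\in O$.

*Step 2. Construction of $N$.*

Enumerate all quadruples $(Q_k,\ell_k,a_k,b_k)$ in which $Q_k\subseteq O$ is a closed ball with rational center and radius, $\ell_k$ is a coordinate functional, and $a_k<b_k$ are rational. The sets

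$$R_k:=T(Q_k\cap\{\ell_k\le a_k\})\cap T(Q_k\cap\{\ell_k\ge b_k\})$$

are compact subsets of $M$. By Step 1, each fiber over $M$ contains a nondegenerate segment inside $O$. Hence the $R_k$ cover $M$, and the $F_\sigma$ sets $D_k:=R_k\setminus\bigcup_{l<k}R_l$ partition $M$.

By (D1), $Z\cap D_k$ is the projection of a $G_\delta$ set $W_k\subseteq\mathbb R^n\times[a_k,b_k]$. Put

$$N_k:=\{x\in Q_k:(Tx,\ell_k(x))\in W_k\},\qquad N:=\bigcup_kN_k.$$

For $p\in R_k$, the image of the convex set $Q_k\cap T^{-1}(p)$ under $\ell_k$ contains $[a_k,b_k]$. Thus $T(N_k)=Z\cap D_k$, and so $T(N)=Z$.

Each $N_k$ is a $G_\delta$ subset of $O\cap T^{-1}(D_k)$, and the disjoint sets $T^{-1}(D_k)$ cover $O$. Therefore

$$\mathbb R^n\setminus N=(\mathbb R^n\setminus O)\cup\bigcup_k\big(T^{-1}(D_k)\setminus N_k\big),$$

which is an $F_\sigma$ set. ∎

**Theorem 4.3.** *Let $n\ge1$ and $B,B'\subseteq\mathbb R^n$.*

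(i) *There is a smooth family on $\mathbb R^n$ with $B_C=B$ if and only if $B$ is the union of a $G_\delta$ set and a DC-small analytic set.*

(ii) *There is a smooth family on $\mathbb R^n$ with all values $v(P_p)$ finite and $(B_C,B_F)=(B,B')$ if and only if $B$ is as in* (i) *and $B'$ is a $G_\delta$ set containing $B$.*

*In both cases the family can be chosen with*

$$Y=\mathbb R^{n+2},\qquad Ax=(x,0,0),\qquad f_1=f_2=0,\qquad g_2=\tfrac12|\cdot|^2,$$

*and so that $S(p)\neq\emptyset$ and $v(P_p)=v(D_p^C)=v(D_p^F)$ for every $p$.*

*Proof.* Necessity follows from Theorem 3.2 and Lemma 2.1(iii). It suffices to prove sufficiency in (ii), since for (i) we may take $B'=\mathbb R^n$.

*Step 1. The family.* Write $B=G\cup Z$ as in (1.1). Take $\psi$ and $N$ from Proposition 4.2, and let $T:=\nabla\psi^*$. Then $N':=N\cup T^{-1}(G)$ is a $G_\delta$ set with $T(N')=B$. Choose compact sets $X_k,F_k$ $(k\ge1)$, possibly empty, such that

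$$\mathbb R^n\setminus N'=\bigcup_kX_k,\qquad\mathbb R^n\setminus B'=\bigcup_kF_k.$$

Define closed subsets of $\mathbb R^n\times\mathbb R$ by

$$C_k:=(X_k\times\{0\})\cup(T^{-1}(F_k)\times\mathbb R),$$

and let $C:=\bigcup_kC_k$. Since $T(N')\subseteq B'$,

$$(x,0)\in C\iff x\notin N',\qquad\qquad(x,1)\in C\iff Tx\notin B'.\tag{4.2}$$

The function $\Delta(x,p):=\psi^*(x)+\psi(p)-\langle p,x\rangle$ is continuous and nonnegative, and it vanishes exactly when $Tx=p$. Thus

$$d_k(x):=\min\Big\{\frac1k,\ \inf_{p\in F_k}\Delta(x,p)\Big\}$$

is continuous, nonnegative, and positive outside $T^{-1}(F_k)$.

There is a $C^2$ function $m_k$ on $\mathbb R^{n+1}$ with

$$m_k^{-1}(0)=C_k,\qquad0\le m_k(x,s)\le d_k(x),\qquad\|\nabla^2m_k\|\le1.\tag{4.3}$$

To construct it, cover the complement of $C_k$ by countably many open balls whose closures miss $C_k$. For the $i$th ball take a smooth nonnegative function that is positive exactly on that ball. Scale it so that its $C^2$ norm is at most $2^{-i}$ and its values are at most $2^{-i}d_k(x)$. The sum of these functions satisfies (4.3).

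For $y=(x,s,t)\in\mathbb R^{n+2}$ define

$$g_1(y):=\sup_{k\ge1}\Big\{\psi^*(x)+\tfrac12|y|^2-m_k(x,s)-kt\Big\}.\tag{4.4}$$

Each function in braces is convex and differentiable, so $g_1$ is lsc and convex. Its domain is $\{t\ge0\}$. Let the other data be as in the statement. Then

$$g(x,s,t)=\psi^*(x)-\rho(x,s,t),\qquad\rho(x,s,t):=\inf_k\{m_k(x,s)+kt\}.$$

Since $\rho(x,s,0)=0$, we have $h=\psi^*$. Hence $h^*=\psi$, in agreement with section 2, and $S(p)=T^{-1}(p)\ne\emptyset$.

For $t>0$ and $l\ge2$ we have $\rho(x,s,t)\ge\min\{lt,\min_{k<l}m_k(x,s)\}$. Consequently,

$$\lim_{t\downarrow0}\rho(x,s,t)/t=+\infty\qquad\text{whenever }(x,s)\notin C.\tag{4.5}$$

*Step 2. $B_C=B$.* For $x\in S(p)$, formula (3.1) reads

$$z(p,x)=\big(p+x,\ \langle p+x,x\rangle-g_1(Ax)\big).$$

Since $E_1=\hat A(\operatorname{epi}g_1^*)$, this point lies in $E_1$ if and only if some $y^*\in\partial g_1(Ax)$ satisfies $A^*y^*=p+x$.

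If $x\notin N'$, then $m_k(x,0)=0$ for some $k$, and so $\nabla m_k(x,0)=0$. The $k$th function in (4.4) is a convex minorant of $g_1$, exact at $Ax$, with gradient $(p+x,0,-k)$ there. Hence $z(p,x)\in E_1$.

If $x\in N'$, then (4.2) and (4.5) show that the directional derivative of $g_1$ at $Ax$ in the direction $(0,0,1)$ is $-\infty$. Hence $\partial g_1(Ax)=\emptyset$ and $z(p,x)\notin E_1$.

Lemma 3.1 now gives $B_C=T(N')=B$.

*Step 3. $B_F=B'$.* By Lemma 2.1(iii), $p\notin B_F$ if and only if $g^*(p,-\mu,-\lambda)\le\psi(p)$ for some $\mu,\lambda\in\mathbb R$. This inequality means that

$$\rho(x,s,t)\le\Delta(x,p)+\mu s+\lambda t\qquad\text{for all }x,s\text{ and all }t\ge0.\tag{4.6}$$

If $p\in F_k$, then (4.3) gives (4.6) with $(\mu,\lambda)=(0,k)$.

Suppose instead that $p\in B'$ and that (4.6) holds. Choose $x\in T^{-1}(p)$. Taking $t=0$ gives $\mu=0$. Taking $s=1$ then gives $\rho(x,1,t)\le\lambda t$, which contradicts (4.2) and (4.5). Thus $B_F=B'$.

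Finally, $\rho(x,s,t)\le1/k+kt$ implies $g^*(p,0,-k)\le\psi(p)+1/k$ for every $p$ and $k$. By (2.1) and weak duality, the three optimal values coincide. ∎

**Corollary 4.4.** *There is a smooth family on $\mathbb R^n$ with $B_C$ not Borel if and only if $n\ge2$.*

*Proof.* For $n=1$, DC-small sets are countable. For $n\ge2$, apply Theorem 4.3 to a non-Borel analytic subset of a hyperplane. ∎

*Remark* 4.1. By Lemma 2.1, $B_F$ is Borel for every closed family, and so is $B_C$ when $f_2=g_2=0$. In contrast, for the family of Corollary 4.4, every necessary and sufficient condition for the strong $C$-duality defines a non-Borel set of perturbations. In particular, the condition $(p,\psi(p))\in K_C$ cannot be rewritten using only countably many pairs from $H^*$, fixed independently of $p$. The same holds for any set built from translates of $E_1$, $E_2$, and $E$ by closures, interiors, complements, and countable unions and intersections.

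Non-Borel failure sets also occur with the identity operator. Keep $g_1,g_2$, take $X=Y=\mathbb R^{n+2}$ and $f_2=0$, and let $f_1$ be the indicator function of $\mathbb R^n\times\{(0,0)\}$. The primal and dual problems at $(p,q)$ are then the previous ones at $p$. So the failure sets become $B\times\mathbb R^2$ and $B'\times\mathbb R^2$.

*Remark* 4.2. For lsc $f_2,g_2$, Theorem 4.5 of [6] asserts that the stable strong $F$-duality is equivalent to the stable strong $C$-duality together with $K_L=K_C$, where

$$K_L=(\operatorname{epi}f_1^*\ominus\operatorname{epi}f_2^*)+\big(\hat A(\operatorname{epi}g_1^*)\ominus\hat A(\operatorname{epi}g_2^*)\big).$$

Theorem 3.8 of [6] is the corresponding assertion at $p=0$. When $f_1=f_2=0$, the equality $K_L=K_C$ is automatic. Hence Theorem 4.3 with $B=\emptyset$ and $B'=\mathbb R^n$ contradicts both assertions.

In fact they fail for every $A$ whose range is not dense. Take $0\ne\ell\in\ker A^*$, $f_1=f_2=0$, $g_1=\ell^2$, and $g_2=2\ell^2$. Then $K_L=K_C=K_F=\{0\}\times[0,+\infty)$, while $v(D_0^F)=-\infty<0=v(P_0)$.

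The error lies in the proof of [6, (3.19)], where $\hat A$ is interchanged with an intersection. That step is valid when $A^*$ is injective. None of the facts quoted from [6] in section 2 depends on it.

The next example shows that Theorem 3.2 does not extend to all closed families.

*Example* 4.1. Let $F=\bigcup_kF_k\subseteq\mathbb R$, with each $F_k$ closed. As in (4.3), choose $C^2$ functions $m_k$ on $\mathbb R$ with zero set $F_k$, $0\le m_k\le1/k$, and $|m_k''|\le1$. Let $f_1=f_2=0$ and $Ax=(x,0)$. For $t\ge0$ put

$$g_1(x,t):=x^2-\sqrt t,\qquad g_2(x,t):=\sup_k\{\tfrac12x^2-m_k(x)-kt\},$$

and let both functions be $+\infty$ for $t<0$.

Then $\psi(p)=p^2/2$, $E_1=\{(w,r):r>w^2/4\}$, and $E_2\subseteq\{(w,r):r\ge w^2/2\}$. The argument of Step 2 above shows that $(w,w^2/2)\in E_2$ exactly when $w\in F$. Moreover, $p^2/2+w^2/2\ge(p+w)^2/4$, with equality only for $w=p$. Hence $B_C=F$. If $F$ is meager and uncountable in every interval, the conclusion of Corollary 3.3 fails.

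## 5. The condition $(CC)$ and prescribed duality gaps

In Theorem 4.3 only dual attainment fails. We now prescribe the sets $K_C$ and $K_F$ themselves, and with them the duality gap.

Write $z\succ0$ if $z\neq0$ and the first nonzero coordinate of $z$ is positive. For $a\in\mathbb R^d$ and an orthogonal matrix $U\in O(d)$, the convex set

$$\Sigma(a,U):=\{z:U(z-a)\succ0\}$$

is a *semispace* [10]. By an *analytic intersection of semispaces* we mean a set $\bigcap_{(a,U)\in\mathcal A}\Sigma(a,U)$, where $\mathcal A\subseteq\mathbb R^d\times O(d)$ is analytic. Such a set is convex and coanalytic.

Our first lemma is a Borel version of the classical separation of a point from a convex set by a semispace. A related structural result for Borel convex sets is due to Preiss [13].

**Lemma 5.1.** *Let $\mathcal T$ be a Borel subset of a Euclidean space. Let $C\subseteq\mathcal T\times\mathbb R^d$ be Borel, with convex sections $C_t$ not containing $0$. There is a Borel map $U\colon\mathcal T\to O(d)$ such that $U(t)z\succ0$ for all $z\in C_t$.*

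*Proof.* For a nonempty compact subset $Q$ of the unit sphere, let $\mathcal T_Q$ be the set of those $t$ for which some $e\in Q$ is nonnegative on $C_t$. By compactness, $t\notin\mathcal T_Q$ if and only if there are finitely many $z_i\in C_t$ with

$$\max_{e\in Q}\min_i\langle e,z_i\rangle<0.$$

Thus $\mathcal T_Q$ is coanalytic. If $Q$ is the whole sphere, then $\mathcal T_Q=\mathcal T$ by the separation theorem. If $Q=Q_1\cup\dots\cup Q_l$, then $\mathcal T_Q=\bigcup_i\mathcal T_{Q_i}$.

Start from the sphere. At stage $k$, write each compact set from the previous stage as a finite union of compact sets of diameter at most $1/k$, and apply (D3). This gives a decreasing sequence $Q^k(t)$ with $t\in\mathcal T_{Q^k(t)}$, where each $Q^k(\cdot)$ is constant on the pieces of a finite Borel partition of $\mathcal T$. The common point $e(t)$ of this sequence is a Borel function of $t$. It is nonnegative on $C_t$, being a limit of vectors with that property.

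Take $e(t)$ as the first row of $U(t)$. This settles the case $d=1$. For $d>1$, the Gram–Schmidt procedure identifies $e(t)^\perp$ with $\mathbb R^{d-1}$ in a Borel way. Induction, applied to the sets $C_t\cap e(t)^\perp$, supplies the remaining rows. ∎

The second lemma is an epigraphical form of the known representation of $\sigma$-compact convex sets as linear images of closed convex sets (cf. [2]).

**Lemma 5.2.** *Let $E_0\subseteq\mathbb R^d\times\mathbb R$ be nonempty, convex, $\sigma$-compact, upward closed, and contained in the epigraph of an affine function. Let $Ax=(x,0)\in\mathbb R^{d+1}$. There is a proper lsc convex function $g_1$ on $\mathbb R^{d+1}$ such that $g_1\circ A$ is proper and $\hat A(\operatorname{epi}g_1^*)=E_0$.*

*Proof.* Write $E_0=\bigcup_kC_k$, with each $C_k$ nonempty, compact, and convex. Put $\lambda_k:=k(1+\max_{z\in C_k}|z|)$. Let $D$ be the set of all pairs $(\sum_k\alpha_kz_k,\lambda)$ with

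$$z_k\in C_k,\qquad\alpha_k\ge0,\qquad\sum_k\alpha_k=1,\qquad\sum_k\alpha_k\lambda_k\le\lambda<+\infty.$$

This set is convex. If $\lambda\le\Lambda$, then $\sum_{k\ge l}\alpha_k(1+|z_k|)\le\Lambda/l$ for every $l$. A diagonal argument and Fatou's lemma therefore show that $D\cap\{\lambda\le\Lambda\}$ is compact.

The first projection of $D$ clearly contains $E_0$. Suppose that it contains a point $z=\sum_k\alpha_kz_k\notin E_0$. By Lemma 5.1 there is $U$ with $U(z_k-z)\succ0$ for all $k$. In the first coordinate where some term $\alpha_kU(z_k-z)$ is nonzero, all terms are nonnegative. This contradicts $\sum_k\alpha_kU(z_k-z)=0$. So the projection equals $E_0$.

It follows that

$$\{(w,\lambda,r+r'):((w,r),\lambda)\in D,\ r'\ge0\}$$

is closed and convex, and its image under $\hat A$ is $E_0$. It is the epigraph of a proper lsc convex function $\gamma(w,\lambda)$ that has an affine minorant independent of $\lambda$. The function $g_1:=\gamma^*$ has the required properties. ∎

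For $m\ge0$, define $\iota\colon\mathbb R^n\times\mathbb R\to\mathbb R^n\times\mathbb R^m\times\mathbb R$ by $\iota(p,r):=(p,0,r)$.

**Theorem 5.3.** *Let $\psi_0$ be a proper lsc convex function on $\mathbb R^n$, and let $K\subseteq\operatorname{epi}\psi_0$ be upward closed. The following statements are equivalent.*

(i) *$K$ is an analytic intersection of semispaces.*

(ii) *There is a smooth family on $\mathbb R^{n+2}$, with $Y=\mathbb R^{n+3}$, such that $K_F=\iota(\operatorname{epi}\psi_0)$ and $K_C=\iota(K)$.*

(iii) *For some $m\ge0$, there is a closed family on $\mathbb R^{n+m}$ satisfying these two equalities.*

*They hold whenever $K$ is convex and Borel.*

*Proof.* (i)⇒(ii). Let $K=\bigcap_{(a,U)\in\mathcal A}\Sigma(a,U)$. The set $\mathcal A$ is nonempty because $K\ne\mathbb R^{n+1}$. By (D1), there is a continuous surjection $\tau\colon\Theta\to\mathcal A$, where $\Theta$ is a $G_\delta$ subset of the unit circle. Put

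$$\Sigma^\uparrow(a,U):=\{z:z+(0,r)\in\Sigma(a,U)\text{ for all }r\ge0\}.$$

These sets are convex and upward closed, and their intersection over $\mathcal A$ is still $K$. The relation $z\in\Sigma^\uparrow(a,U)$ is semialgebraic in $(z,a,U)$, so it defines an $F_\sigma$ set.

For $\omega$ in the closed unit disc $\mathbb B\subseteq\mathbb R^2$, put $\kappa(\omega):=-\sqrt{1-|\omega|^2}$ and

$$K_\omega:=\begin{cases}\operatorname{epi}\psi_0\cap\Sigma^\uparrow(\tau(\omega)),&\omega\in\Theta,\\ \operatorname{epi}\psi_0,&\omega\in\mathbb B\setminus\Theta.\end{cases}$$

Define

$$E_0:=\{(p,\omega,r+\kappa(\omega)):\omega\in\mathbb B,\ (p,r)\in K_\omega\}.$$

This set is obtained from the epigraph of $\psi_0(p)+\kappa(\omega)$ by removing a $G_\delta$ set that lies over the unit circle. Hence it is $\sigma$-compact and dense in that epigraph. It is upward closed. It is also convex, because a segment with endpoints in $E_0$ either has constant $\omega$ or has its relative interior over the open disc.

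Take $g_1$ and $A$ from Lemma 5.2, and set

$$f_1:=0,\qquad g_2:=0,\qquad f_2(x,\xi):=\sqrt{1+|\xi|^2}\quad\text{for }(x,\xi)\in\mathbb R^n\times\mathbb R^2.$$

Then $E_1=E_0$ and $E_2=\{(0,\omega,r):\omega\in\mathbb B,\ r\ge\kappa(\omega)\}$. Thus $(p,q,r)\in K_C$ if and only if

$$(p,q+\omega,r+\kappa(\omega))\in E_0\quad\text{for every }\omega\in\mathbb B.$$

This forces $q+\mathbb B\subseteq\mathbb B$, that is, $q=0$. The condition then says that $(p,r)\in\bigcap_\omega K_\omega=K$. The same computation with $\operatorname{cl}E_0$ gives $K_F=\iota(\operatorname{epi}\psi_0)$.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Apply Lemma 5.1 with

$$\mathcal T:=\{(a,e)\in\mathbb R^{n+1}\times E_2:\iota(a)+e\notin E_1\},\qquad C_{(a,e)}:=\{z:\iota(a+z)+e\in E_1\}.$$

The set $\mathcal A:=\{(a,U(a,e)):(a,e)\in\mathcal T\}$ is analytic. For each $(a,e)\in\mathcal T$,

$$K\subseteq a+C_{(a,e)}\subseteq\Sigma(a,U(a,e)).$$

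Every $a\notin K$ occurs in some pair $(a,e)\in\mathcal T$, and the corresponding semispace omits $a$. This proves (i).

Finally, if $K$ is convex and Borel, then (i) follows in the same way from Lemma 5.1 with $\mathcal T:=\mathbb R^{n+1}\setminus K$ and $C_a:=K-a$. ∎

**Corollary 5.4.** *Let $\psi_0$ be a proper lsc convex function on $\mathbb R^n$, and let $\psi_1\ge\psi_0$ be any Borel convex function. There is a smooth family on $\mathbb R^{n+2}$ such that*

$$v(P_{(p,0)})=-\psi_0(p),\qquad v(D^C_{(p,0)})=-\psi_1(p)\qquad\text{for all }p\in\mathbb R^n,$$

*while both values are $-\infty$ at $(p,q)$ for $q\ne0$.*

*Proof.* Apply Theorem 5.3 to $K=\operatorname{epi}\psi_1$ and use Lemma 2.1(ii). ∎

*Remark* 5.1. Taking $\psi_1=\psi_0+1$ gives a family for which $K_C$ is nonempty and closed, although the $C$-duality gap equals $1$ at every perturbation with finite primal value. So the closedness criterion of [1], [3] does not extend to DC problems.

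It does extend to closed families for which $\operatorname{dom}\psi$ has an interior point. Indeed, $\operatorname{int}K_F+E_2\subseteq\operatorname{int}\operatorname{cl}E_1\subseteq E_1$, and hence $\operatorname{cl}K_C=K_F$ in that case. This also shows that the extra coordinates in Theorem 5.3 cannot be omitted in general.

Our last example shows that "Borel" cannot be replaced by "coanalytic" in Theorem 5.3.

*Example* 5.1. Let $Z$ be a non-Borel analytic subset of the unit circle $\mathbb T$. By (D1) and (D4), there is a function $\gamma\colon Z\to[0,1]$ with coanalytic graph. Extend it by setting $\gamma=2$ on $\mathbb T\setminus Z$; the graph remains coanalytic. The set

$$K:=\big((\operatorname{int}\mathbb B\times\mathbb R)\cup\operatorname{graph}\gamma\big)\times[0,+\infty)$$

is a convex, coanalytic, upward closed subset of the epigraph of the zero function on $\mathbb R^3$.

Suppose that $K=\bigcap_{(a,U)\in\mathcal A}\Sigma(a,U)$ with $\mathcal A$ analytic. For $\omega\in\mathbb T$, we claim that $\omega\notin Z$ if and only if one of these semispaces contains $(\omega,2,0)$ and omits $(\omega,1,0)$. If $\omega\notin Z$, the first point lies in $K$ and the second does not, so such a semispace exists. If $\omega\in Z$, each semispace contains $(\omega,\gamma(\omega),0)$ with $\gamma(\omega)\le1$, and convexity rules it out.

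The claim shows that $\mathbb T\setminus Z$ is analytic. By (D2), $Z$ is Borel, a contradiction.
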